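# Sharp Exponents for the Stabilization of Linear Programs by Small Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract** Under perturbations of all coefficients, the calmness modulus of the optimal set mapping of a linear program can be arbitrarily large, and the neighborhood in which it is informative arbitrarily small. We ask how far both defects can be repaired by changing the data by at most $\varepsilon$. The programs have $n$ variables, any number of inequalities, and constraint gradients of norm at most one. If there is an optimal vertex with a multiplier, both of bounded size, then some program within distance $\varepsilon$ has an optimal set mapping that is single-valued and Lipschitz, with constant $O(n/\varepsilon)$, on a ball of radius of order $\varepsilon^2/n$. For $n\ge3$ this radius is optimal for every norm. For the Euclidean norm the constant improves to $O(\sqrt n/\varepsilon)$, which is optimal for small $\varepsilon$. If bounded primal-dual solutions persist under $\varepsilon$-perturbations of the objective and the right-hand side, the radius improves to $\varepsilon^{3/2}$ and the constant to $\sqrt{\min\{1,k\}}/\varepsilon$, where $k$ is the size of the objective, up to powers of $n$ and $\log(1/\varepsilon)$. In the worst case, no choice of perturbation improves these exponents.

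**Keywords** Variational analysis · Calmness · Linear programming · Degeneracy · Stability radius

**Mathematics Subject Classification (2020)** 90C31 · 49J53 · 49K40 · 90C05

## 1 Introduction

The calmness modulus of a linear program measures how errors in the data propagate to the solution, and much work has gone into computing it for a given program. Data with errors of size $\varepsilon$, however, do not single out one program: every program within distance $\varepsilon$ represents them equally well. This paper asks how stable the best of these programs is.

We deal with the problems

$$P(c,a,b):\quad \text{minimize } c'x\quad\text{subject to } a_t'x\le b_t,\quad t\in T:=\{1,\dots,m\},\tag{1}$$

where $x\in\mathbb R^n$ and the prime denotes transposition. The space $\mathbb R^n$ carries an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. As in [6], a parameter $p=(c,a,b)$ is measured by

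$$\|p\|:=\max\{\|c\|_*,\ \|a_t\|_*,\ |b_t|\ :\ t\in T\}.$$

Let $\mathcal S(p)$ be the optimal set of $P(p)$. When $\mathcal S(p)=\{x\}$, the *calmness modulus* $\operatorname{clm}\mathcal S(p,x)$ is the infimum of those $\kappa$ such that $\|y-x\|\le\kappa\|q-p\|$ for all $(q,y)$ near $(p,x)$ with $y\in\mathcal S(q)$; see [10]. This number does not say how small $q-p$ must be, so we also consider the *stability radius*

$$\operatorname{rad}(p):=\inf\{\|q-p\|:\ \mathcal S(q)\text{ is not a singleton}\}.$$

A *KKT pair* $(x,\lambda)$ of (1) consists of a feasible point $x$ and a multiplier $\lambda\in\mathbb R^T_+$, supported on the constraints active at $x$, with $\sum_t\lambda_ta_t=-c$.

**Assumptions** We fix $0<\varepsilon\le1$, $R\ge1$, and a nominal parameter $\bar p=(\bar c,\bar a,\bar b)$ with $\|\bar a_t\|_*\le1$ for all $t$. Its *objective size* is $k:=\|\bar c\|_*>0$. A KKT pair is *$R$-bounded* if $\|x\|\le R$ and $\|\lambda\|_1\le Rk$. Each stabilization result uses one of the following hypotheses.

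- **(H1)** $P(\bar p)$ has an $R$-bounded KKT pair at which at least $n$ constraints are active.
- **(H2)** $P(c,\bar a,b)$ has an $R$-bounded KKT pair whenever $\|c-\bar c\|_*\le\varepsilon\max\{1,k\}$ and $\|b-\bar b\|_\infty\le\varepsilon$.

Neither requires uniqueness or nondegeneracy. Every problem with an optimal vertex satisfies (H1) for some $R$. For an instance of (H2), suppose that all feasible points have norm at most $R_0\ge1$, that $\bar b_t\ge1/R_0$ for all $t$, and that $\varepsilon\le\min\{k,1/(2R_0)\}$. The identity $\lambda'b=-c'x$ then gives (H2) with $R=6R_0^2$.

Our point of departure is the paper of Cánovas, Henrion, Parra and Toledo [6]. Assuming a unique solution and a Slater point, they show that the upper bound on the modulus given in [5] is exact precisely when $k$ does not exceed a critical size. Their formulas also show that normalizing the data and bounding the solutions does not bound the modulus.

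We prove that a perturbation of size $\varepsilon$ does bound it. For fixed $R$, there is $p$ with $\|p-\bar p\|\le\varepsilon$ such that $\mathcal S$ is single-valued and Lipschitz on a ball around $p$, with the following orders of magnitude:

| Hypothesis | Radius of the ball | Lipschitz constant |
|---|---|---|
| (H1), Theorem 3.1 | $\varepsilon^2/n$ | $n/\varepsilon$; for the Euclidean norm, $\sqrt n/\varepsilon$ |
| (H2), Theorem 5.1 | $\varepsilon^{3/2}/(n^4\ell)$ | $n^2\sqrt{\ell\min\{1,k\}}/\varepsilon$ |

Here

$$\ell:=\min\{\log(m+2),\ n\log(11R/\varepsilon)\},$$

so all the bounds are uniform in $m$. Theorem 6.1 shows that the exponents of $\varepsilon$ and $k$ are sharp when $n\ge3$. In the first row, so are the powers of $n$ in the radius and in the Euclidean constant. The main point is the exponent $3/2$: well-posedness improves on $\varepsilon^2$, but it does not give a radius proportional to $\varepsilon$.

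That small perturbations remove degeneracy is classical [7]. Cheung and Cucker [8] made the distance to degeneracy into a condition number. Smoothed analysis [11, 15] bounds related quantities after a Gaussian perturbation by polynomials in $m$, $n$ and $1/\varepsilon$; the resulting complexity estimates involve only their logarithms. Friedlander [12] studies stability radii with respect to the objective over 0/1 polytopes. For eigenvectors, the problem of finding a nearby well-conditioned instance was posed by Davies [9] and solved in [4]. We know of no earlier sharp answer for general linear programs.

The closest work in technique is that of Bach and Huiberts [3] and of Bach, Black, Huiberts and Kafer [2] on the number of simplex pivots. We owe to them the idea that random perturbations keep multipliers and slacks away from zero, and so separate different optimal bases. Lemma 4.1 is a variant of their estimates. Here that idea is turned into stability on a whole ball of full perturbations, together with a bound on the modulus.

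Section 2 collects some tools, and Section 3 treats (H1). Section 4 analyzes random perturbations of the objective and the right-hand side, which yield the theorem under (H2) in Section 5. Section 6 proves optimality by means of examples, and Section 7 draws conclusions.

## 2 Preliminaries

The letter $C$ denotes absolute constants. By Auerbach's lemma, a linear change of coordinates lets us assume

$$\|\cdot\|_\infty\le\|\cdot\|\le\|\cdot\|_1,\qquad \|\cdot\|_\infty\le\|\cdot\|_*\le\|\cdot\|_1.\tag{2}$$

Let $A$ be the matrix with rows $a_t'$, and $A_B$ its submatrix with rows in $B\subset T$. We call $B$ a *nondegenerate basis* of $P(c,a,b)$ if $A_B$ is square and invertible, $\lambda_B:=-(A_B')^{-1}c$ has positive entries, and $x:=A_B^{-1}b_B$ satisfies the other constraints strictly. In that case $(x,\lambda)$, with $\lambda$ zero outside $B$, is the only KKT pair. We write

$$\kappa_B:=\max\{\|A_B^{-1}y\|:\ \|y\|_\infty\le1\}.$$

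At such a parameter, [6, Corollary 4.1 and Remark 4.1] give $\operatorname{clm}\mathcal S(p,x)=(1+\|x\|)\kappa_B$.

**Definition 2.1** A parameter $p$ is *$(r,\kappa)$-stable* if the problems $P(q)$ with $\|q-p\|<r$ have a common nondegenerate basis and $\mathcal S$ is Lipschitz with constant $\kappa$ on this ball.

This property implies $\operatorname{rad}(p)\ge r$ and $\operatorname{clm}\mathcal S(p,x)\le\kappa$. To verify it, it is enough to consider *canonical* perturbations, that is, those of $(c,b)$. The device of absorbing a change of the matrix into $(c,b)$ goes back to Robinson [14].

**Proposition 2.1** *Let $p=(c,a,b)$. Suppose that $B$ is a nondegenerate basis of $P(\tilde c,a,\tilde b)$ whenever $\|\tilde c-c\|_*<r_0$ and $\|\tilde b-b\|_\infty<r_0$, and that the corresponding KKT pairs satisfy $\|x\|\le\rho$ and $\|\lambda\|_1\le\rho$. Then $p$ is $(r,\kappa)$-stable with*

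$$r=\frac{r_0}{2(1+\rho)},\qquad \kappa=2(1+\rho)\kappa_B.$$

*Proof* If $\|y\|_\infty<r_0$, both points $A_B^{-1}(b_B\pm y)$ have norm at most $\rho$. Hence $\kappa_Br_0\le\rho$ and $\kappa_Br\le1/2$.

Let $q=p+(\Delta c,E,\Delta b)$ with $\|q-p\|<r$, where $E$ is viewed as a matrix. Then $A_B+E_B$ is invertible, and its inverse has norm at most $2\kappa_B$. By hypothesis, the maps

$$x\mapsto A_B^{-1}(b+\Delta b-Ex)_B,\qquad \mu\mapsto-(A_B')^{-1}(c+\Delta c+E_B'\mu)$$

send the balls $\|x\|\le\rho$ and $\|\mu\|_1\le\rho$ into themselves. They therefore have fixed points $x$ and $\mu$ there. These form the KKT pair of $P(c+\Delta c+E_B'\mu,\,a,\,b+\Delta b-Ex)$, for which $B$ is nondegenerate. They also form a KKT pair of $P(q)$, with the same slacks. Thus $B$ is nondegenerate for $P(q)$.

For two such parameters, with data $(A^i,b^i)$ and solutions $x^i$, we have

$$A_B^1(x^1-x^2)=(b^1-b^2)_B-(A^1-A^2)_Bx^2,$$

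which gives the Lipschitz constant. □

A perturbation of size $\varepsilon$ hardly changes the direction of a large objective. In the spirit of [6, Section 6], we then move the constraints instead.

**Proposition 2.2** *Let $k>1$. If an $(r,\kappa)$-stable parameter lies within distance $\varepsilon/4$ of $(\bar c/k,\bar a,\bar b)$, then a $(2r/3,9\kappa/4)$-stable parameter with objective $\bar c$ lies within distance $\varepsilon$ of $\bar p$.*

*Proof* Let $p=(c,a,b)$ be the first parameter. Since $\|c\|_*\ge3/4$, there is $y$ with $y'c=1$ and $\|y\|\le4/3$. Put $M:=I+(\bar c/k-c)y'$. Then $kMc=\bar c$. In the operator norm of $\|\cdot\|_*$ we have $\|M-I\|\le\varepsilon/3$ and $\|M^{-1}\|\le3/2$.

The linear map $\Phi(\tilde c,\tilde a,\tilde b):=(kM\tilde c,(M\tilde a_t)_t,\tilde b)$ preserves nondegenerate bases. It satisfies $\|\Phi^{-1}\|\le3/2$ and $\mathcal S(\Phi q)=(M')^{-1}\mathcal S(q)$. So $\Phi p$ has the stated stability. Finally, $\|Ma_t-\bar a_t\|_*\le\frac54\cdot\frac\varepsilon3+\frac\varepsilon4\le\varepsilon$. □

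**Remark 2.1** For $k>1$, the parameter $(\bar c/k,\bar a,\bar b)$ inherits (H1) or (H2) from $\bar p$, with the same $R$ and with $\varepsilon/4$ in place of $\varepsilon$. It therefore suffices to prove Theorems 3.1 and 5.1 for $k\le1$.

The next two estimates will be used in the examples.

**Proposition 2.3** *Let $\mathcal S(p)=\{x\}$, where $p=(c,a,b)$.*

*(i) For every feasible $y\ne x$, $\operatorname{rad}(p)\le c'(y-x)/\|y-x\|$.*

*(ii) For every $w\neq0$, $\operatorname{clm}\mathcal S(p,x)\ge\|w\|/\max\{|a_t'w|: t\text{ active at }x\}$.*

*Proof* (i) Take $v$ with $\|v\|_*=1$ and $v'(y-x)=\|y-x\|$. The cone of feasible directions at $x$ has finitely many nonzero generators $w_j$, and $c'w_j>0$ for each of them. For $\sigma=c'(y-x)/\|y-x\|$ we have $(c-\sigma v)'(y-x)=0$. Hence $\min_j(c-\sigma v)'w_j=0$ for this or a smaller positive $\sigma$. For that objective, $x$ is optimal but not unique.

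(ii) For small $\sigma>0$, replace $b_t$ by $b_t+\sigma a_t'w$ in the active constraints. Then $x+\sigma w$ is optimal, with the same multiplier as $x$. □

## 3 Stabilization of an Optimal Vertex

We first repair a square matrix. The argument is the maximal determinant proof of Auerbach's lemma, applied to balls centered at the given rows.

**Lemma 3.1** *Let $\eta>0$. The rows of any $n\times n$ matrix can be moved by at most $\eta$ each, in the norm $\|\cdot\|_*$, so that the new matrix is invertible and the columns $w_t$ of its inverse satisfy $\|w_t\|\le1/\eta$. For the Euclidean norm, the inverse can be required to have spectral norm at most $1/\eta$.*

*Proof* Let $\bar a_t'$ be the given rows, and maximize $|\det|$ over all admissible matrices. The maximum is positive. Replacing row $t$ of a maximizer by $v'$ multiplies its determinant by $v'w_t$. Hence $|(\bar a_t\pm\eta v)'w_t|\le1$ whenever $\|v\|_*\le1$, which gives $\eta\|w_t\|\le1$.

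In the Euclidean case, write the matrix in polar form $QH$, with $Q$ orthogonal and $H$ positive semidefinite, and take $Q(H+\eta I)$. □

**Theorem 3.1** *Assume (H1). Put $\nu=\sqrt n$ for the Euclidean norm and $\nu=n$ otherwise. There is an $(r,\kappa)$-stable parameter $p$ with $\|p-\bar p\|\le\varepsilon$ and*

$$r=\frac{\varepsilon^2}{CnR^3},\qquad \kappa=\frac{C\nu R^2}{\varepsilon}.$$

*Proof* Let $k\le1$, and let $(\bar x,\bar\lambda)$ be given by (H1). Replace $\bar\lambda$ by a vertex of the multiplier polyhedron of least $\ell_1$ norm. Its support has at most $n$ elements, so it lies in a set $B$ of exactly $n$ active indices.

Apply Lemma 3.1 to $\bar A_B$ with $\eta:=\varepsilon/(3R)$. This gives vectors $a_t$, $t\in B$, with $\|w_t\|\le1/\eta$ and $\kappa_B\le\nu/\eta$. Define

$$c:=-\sum_{t\in B}(\bar\lambda_t+\eta/n)a_t,\qquad b_t:=a_t'\bar x\quad(t\in B),\qquad (a_t,b_t):=(\bar a_t,\bar b_t+\varepsilon)\quad(t\notin B).$$

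Then $\|c-\bar c\|_*\le\eta R+\eta(1+\eta)\le\varepsilon$, and $|b_t-\bar b_t|\le\eta R$ on $B$. Thus $p=(c,a,b)$ is within distance $\varepsilon$ of $\bar p$.

Consider a canonical perturbation of $p$ of size less than $r_0:=\eta^2/n$. It changes each multiplier of $B$ by less than $r_0/\eta=\eta/n$, so these stay positive. It moves $A_B^{-1}b_B$ by less than $nr_0/\eta=\eta$, so the other constraints keep a slack of at least $\varepsilon-\eta-r_0>0$. Proposition 2.1 applies with $\rho=2R$ and gives the result. □

## 4 Random Canonical Perturbations

In this section (H2) holds, $k\le1$, and the matrix stays fixed, so we write $a$ for $\bar a$. Put

$$u:=-c,\qquad \ell_m:=\log(m+2),\qquad h(u,b):=\max\{u'x: Ax\le b\}.$$

Let $U$ be the cube with center $-\bar c$ and side $\delta:=2\varepsilon/n$, and let $V:=\prod_t[\bar b_t-\varepsilon,\bar b_t]$. By (2) and (H2), every $(u,b)\in U\times V$ has an $R$-bounded KKT pair.

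Call $(u,b)$ *regular* if it has a nondegenerate basis. We then denote by $B$, $x$, $\lambda$ and $s:=b-Ax$ its basis, solution, multiplier and slack. By Carathéodory's theorem, a point of $U\times V$ is regular unless $u$ lies in the span of fewer than $n$ of the vectors $a_t$, or $b_t=a_t'A_D^{-1}b_D$ for some invertible $A_D$ and some $t\notin D$. These exceptions lie in finitely many hyperplanes, and we ignore them when integrating.

Two regular points $(u,b)$ and $(\tilde u,\tilde b)$ satisfy

$$\Gamma:=(u-\tilde u)'(x-\tilde x)-(b-\tilde b)'(\lambda-\tilde\lambda)=\lambda'\tilde s+\tilde\lambda's\ge0,\tag{3}$$

and $\Gamma=0$ only if $B=\tilde B$. In particular, when the other coordinates are fixed, $x_i$ is nondecreasing in $u_i$ and $\lambda_t$ is nonincreasing in $b_t$.

Fix an integer $N\ge\ell_m$ and cut each side of $U\times V$ into $N$ equal intervals. This divides the box into *cells*. We choose $(u,b)$ at random with independent coordinates, as follows. The vector $u$ is uniform on $U$. The coordinate $b_t$ is uniform within each of its intervals, and falls in the $j$-th one from the left with probability

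$$\pi_j:=\frac{\vartheta(1+\vartheta)^j}{m},\quad j=0,\dots,N-1,\qquad\text{where }\vartheta:=(m+1)^{1/N}-1\le\frac{2\ell_m}N.$$

These numbers sum to one and satisfy

$$\pi_j=\vartheta\Big(\sum_{i<j}\pi_i+\frac1m\Big).\tag{4}$$

Consequently the density $g_t$ and the distribution function $G_t$ of $b_t$ obey

$$g_t\le L\,(G_t+1/m),\qquad L:=2\ell_m/\varepsilon.\tag{5}$$

**Lemma 4.1** *For $\alpha>0$ and $0<\beta\le1/(2L)$,*

$$\Pr\Big(\min_{t\in B}\lambda_t\le\alpha\Big)\le\frac{n^3\alpha}{\varepsilon},\qquad \Pr\Big(\min_{t\notin B}s_t\le\beta\Big)\le4nL\beta.$$

*Proof* For the first bound we may assume $2n\alpha<\delta$. Fix $b$. The map $u\mapsto u+\alpha\sum_{t\in B}a_t$ preserves the basis and increases its multipliers by $\alpha$. It is a translation on the region of each basis, so it is injective and preserves volume. It sends the concentric cube of side $\delta-2n\alpha$ into $U$. Hence

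$$\Pr\Big(\min_{t\in B}\lambda_t>\alpha\Big)\ge(1-2n\alpha/\delta)^n\ge1-n^3\alpha/\varepsilon.$$

For the second bound, let $P_t:=\Pr(0<s_t\le\beta)$, and fix all coordinates except $b_t$. Suppose that $t\notin B$ for some value of $b_t$, since otherwise the event is empty. The corresponding $x$ is the unique solution of the problem without constraint $t$. Put $y_0:=a_t'x$. Then $t\in B$ when $b_t<y_0$, and $s_t=b_t-y_0$ when $b_t>y_0$. By (5),

$$G_t(y_0+\beta)-G_t(y_0)\le L\beta\,\big(G_t(y_0+\beta)+1/m\big).$$

Averaging gives $P_t\le L\beta\,(\Pr(t\in B)+P_t+1/m)$. Since $|B|=n$, summing over $t$ yields $\sum_tP_t\le2L\beta(n+1)\le4nL\beta$. □

The next lemma exploits a cancellation: within one cell, the mean of $\Gamma$ is of second order in $1/N$.

**Lemma 4.2** *Given $(u,b)$, choose $(\tilde u,\tilde b)$ uniformly in the same cell. Then $\mathbb E\,\Gamma\le8\ell_mR\varepsilon/N^2$.*

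*Proof* Let $(\hat u,\hat b)$ be the center of the cell. Given the cell, the two points are independent and uniform. Therefore

$$\mathbb E\,\Gamma=2\sum_i\mathbb E[(u_i-\hat u_i)x_i]-2\sum_t\mathbb E[(b_t-\hat b_t)\lambda_t].$$

We estimate each term by conditioning on all the other coordinates. If $y$ is uniform on an interval with length $d$ and center $\hat y$, then $2|\mathbb E[(y-\hat y)\varphi(y)]|$ is at most $d$ times the oscillation of $\varphi$ on that interval.

As a function of $u_i$, the coordinate $x_i$ is monotone with values in $[-R,R]$. Its oscillations on the $N$ open intervals add up to at most $2R$. The first sum thus contributes at most $n(\delta/N)(2R/N)=4R\varepsilon/N^2$.

Let $o_j$ be the oscillation of $\lambda_t$ on the $j$-th open interval of $b_t$. The function $\lambda_t$ is nonincreasing with values in $[0,Rk]$. Hence $\sum_jo_j\le Rk$, and $\sum_{j>i}o_j\le\lambda_t$ whenever $b_t$ is in the $i$-th interval. By (4),

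$$\sum_j\pi_jo_j\le\vartheta\,(\mathbb E_t\lambda_t+Rk/m),$$

where $\mathbb E_t$ averages over $b_t$. Since $\sum_t\lambda_t\le Rk$, the second sum contributes at most $(\varepsilon/N)\,\vartheta\cdot2Rk\le4\ell_mR\varepsilon/N^2$. □

To control the modulus, let $z_{it}$ be the entry of $A_B^{-1}$ associated with variable $i$ and constraint $t\in B$, and put $z_{it}:=0$ for $t\notin B$. We interpret $z_{it}^2$ as a Jacobian. For area formulas for general monotone maps, see [1].

**Lemma 4.3** $\displaystyle\mathbb E\sum_{i,t}z_{it}^2\le\frac{4n^2\ell_mR^2k}{\varepsilon^2}$.

*Proof* Fix $i$ and $(u,b)\in U\times V$. For each $t$, consider the points $(\tilde u,\tilde b)\in U\times V$ that agree with $(u,b)$ except in the coordinates $u_i$ and $b_t$, and have $\tilde b_t>b_t$. Let $Q_t$ be the planar set of those which are regular and have $z_{it}\ne0$. Define

$$W_t(u,b):=\iint_{Q_t}z_{it}^2\,d\tilde u_i\,d\tilde b_t.$$

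On the part of $Q_t$ that belongs to one basis, the map $\Psi_t(\tilde u_i,\tilde b_t):=(\tilde x_i,\tilde\lambda_t)$ is affine, with derivative $\left(\begin{smallmatrix}0&z_{it}\\ z_{it}&0\end{smallmatrix}\right)$. Two points with the same image have $\Gamma=0$ in (3), and hence the same basis. Thus $\Psi_t$ is injective, and $W_t(u,b)$ is the area of $\Psi_t(Q_t)\subset[-R,R]\times[0,\infty)$. We claim that

$$\sum_tW_t(u,b)\le2R^2k.\tag{6}$$

Given $\xi\in[-R,R]$, let $u^\xi$ minimize $v\mapsto h(v,b)-\xi v_i$ among the points of $U$ that agree with $u$ outside coordinate $i$. Let $\lambda^\xi$ be the multiplier of an $R$-bounded KKT pair at $(u^\xi,b)$. It does not depend on $t$. If $(\tilde u,\tilde b)\in Q_t$ and $\tilde x_i=\xi$, then

$$h(u^\xi,b)-h(\tilde u,b)\le\xi(u_i^\xi-\tilde u_i)\le h(u^\xi,\tilde b)-h(\tilde u,\tilde b).$$

The first inequality comes from the choice of $u^\xi$, and the second from the feasibility of $\tilde x$ for $\tilde b$. Rearranging, and using weak duality at both ends, we obtain

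$$\tilde\lambda_t(\tilde b_t-b_t)\le h(\tilde u,\tilde b)-h(\tilde u,b)\le h(u^\xi,\tilde b)-h(u^\xi,b)\le\lambda_t^\xi(\tilde b_t-b_t).$$

So the section of $\Psi_t(Q_t)$ at abscissa $\xi$ lies in $[0,\lambda_t^\xi]$. The lengths of these sections add up to at most $Rk$, and integration in $\xi$ proves (6).

Now condition on all coordinates except $u_i$ and $b_t$. By (5),

$$\frac1\delta\iint g_t(b_t)\,z_{it}^2\,du_i\,db_t\le\frac L\delta\iint\Big(G_t(b_t)+\frac1m\Big)z_{it}^2\,du_i\,db_t.$$

By Fubini's theorem, the integral of $G_tz_{it}^2$ is the conditional mean of $W_t$. The integral of $z_{it}^2$ is at most $2R^2k$, by (6) with $b_t$ at its left endpoint. Hence

$$\mathbb Ez_{it}^2\le\frac L\delta\Big(\mathbb EW_t+\frac{2R^2k}m\Big).$$

Summing over $t$ with the help of (6), and then over $i$, gives the bound $4nLR^2k/\delta$, which is the stated one. □

## 5 Objective Size and the Exponent 3/2

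We can now prove the main result. The idea is that most cells are dominated by a single basis, which must then be stable at the center of the cell.

**Theorem 5.1** *Assume (H2). There is an $(r,\kappa)$-stable parameter $p$ with $\|p-\bar p\|\le\varepsilon$ and*

$$r=\frac{\varepsilon^{3/2}}{Cn^4R^{3/2}\,\ell},\qquad \kappa=\frac{Cn^2R^2\sqrt{\ell\,\min\{1,k\}}}{\varepsilon}.$$

*If $k\le1$, the constraint matrix can be left unchanged. If $k>1$, the objective can be left unchanged.*

*Proof* By Remark 2.1 we may assume $k\le1$. The first two steps prove the result with $\ell_m$ in place of $\ell$.

*Step 1: a cell dominated by one basis.* Take

$$\alpha:=\frac{\varepsilon}{48n^3},\qquad\beta:=\frac{\varepsilon}{384\,n\ell_m},\qquad N:=\Big\lceil2700\,n^2\ell_m\sqrt{R/\varepsilon}\Big\rceil,$$

and draw two points as in Lemma 4.2. They have the same distribution. If $B\ne\tilde B$, there is $t\in B\setminus\tilde B$, and (3) gives $\Gamma\ge\lambda_t\tilde s_t$. Lemmas 4.1 and 4.2 and Markov's inequality yield

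$$\Pr(B\ne\tilde B)\le\frac{n^3\alpha}\varepsilon+4nL\beta+\frac{\mathbb E\,\Gamma}{\alpha\beta}\le\frac3{48}=\frac1{16}.$$

Apply Markov's inequality twice more, using this bound and Lemma 4.3. With probability at least $1/2$, the random cell satisfies both

$$\Pr(B\ne\tilde B\mid\text{cell})\le\frac14\qquad\text{and}\qquad\mathbb E\Big[\sum_{i,t}z_{it}^2\ \Big|\ \text{cell}\Big]\le\frac{16n^2\ell_mR^2k}{\varepsilon^2}.$$

Fix such a cell, and let $f_D$ be the fraction of its volume on which $D$ is the basis. Then $\sum_Df_D=1$ and $\sum_Df_D^2\ge3/4$. So one basis, henceforth called $B$, has $f_B\ge3/4$. For this basis, (2) gives

$$\kappa_B\le\sum_{i,t}|z_{it}|\le n\Big(\sum_{i,t}z_{it}^2\Big)^{1/2}\le\frac{5n^2R\sqrt{\ell_mk}}{\varepsilon}.\tag{7}$$

*Step 2: stability at the center.* Rescale the coordinates of the cell to $\zeta_j\in[-1,1]$. The basis $B$ is nondegenerate exactly where its multipliers and the slacks of the other constraints are all positive. Each of these is an affine function $\varphi=\varphi_0+\sum_j\gamma_j\zeta_j$ with at least one and at most $n+1$ nonzero coefficients $\gamma_j$.

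Put $\gamma:=\max_j|\gamma_j|$. For uniform $\zeta$, the sum $\sum_j\gamma_j\zeta_j$ is symmetric and has density at most $1/(2\gamma)$. Since $\Pr(\varphi>0)\ge3/4$, it follows that $\varphi_0\ge\gamma/2$. Hence $\varphi>0$ whenever $\|\zeta\|_\infty<1/(4n)$.

The half-sides of the cell are $\varepsilon/(nN)$ and $\varepsilon/(2N)$. Its center therefore satisfies the hypothesis of Proposition 2.1 with

$$r_0=\frac{\varepsilon}{8n^2N},\qquad\rho=R.$$

Together with (7), this proves the theorem with $\ell_m$ in place of $\ell$. All right-hand sides within distance $r_0$ of the center lie in $V$, and so are at most $\bar b$.

*Step 3: removing the dependence on $m$.* By the usual volume argument, the dual unit ball can be partitioned into at most $(9R/\varepsilon)^n$ sets of diameter at most $\varepsilon/(2R)$. Group the indices $t$ according to the set containing $\bar a_t$, and select from each group an index with least $\bar b_t$. Let $T_0$ be the set of selected indices, and $\tau(t)$ the representative of $t$. Then $\log(|T_0|+2)\le n\log(11R/\varepsilon)$.

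We claim that the subproblem indexed by $T_0$ satisfies (H2) with $\varepsilon/2$ in place of $\varepsilon$. Take $c$ and $(b_t)_{t\in T_0}$ within distance $\varepsilon/2$ of their nominal values. Extend $b$ to $T$ by

$$b_t:=b_{\tau(t)}+\bar b_t-\bar b_{\tau(t)}\ge b_{\tau(t)},$$

and let $E$ be the matrix with rows $(\bar a_{\tau(t)}-\bar a_t)'$. Put

$$K:=\{(x,\lambda):\|x\|\le R,\ \lambda\ge0,\ \|\lambda\|_1\le Rk\}.$$

Assign to each $(x,\lambda)\in K$ the set of KKT pairs in $K$ of $P(c+E'\lambda,\bar a,b-Ex)$. This set is convex, and it is nonempty by (H2). The assignment has closed graph, so Kakutani's theorem provides a fixed point. That point is a KKT pair for the objective $c$ and the constraints $\bar a_{\tau(t)}'x\le b_t$. If $t$ is active, so is $\tau(t)$. Adding the multipliers within each group therefore proves the claim.

Apply Steps 1 and 2 to the subproblem with $\varepsilon/2$, and give each $t\notin T_0$ the right-hand side $\bar b_t+\varepsilon$. Under canonical perturbations smaller than the resulting $r_0$, the solutions of the subproblem satisfy

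$$\bar a_t'x\le\bar a_{\tau(t)}'x+\varepsilon/2\le\bar b_{\tau(t)}+\varepsilon/2\le\bar b_t+\varepsilon/2.$$

Since $r_0<\varepsilon/2$, the constraints outside $T_0$ stay inactive. Proposition 2.1 thus applies to the whole problem. Using the better of the two constructions completes the proof. □

**Remark 5.1** For $k\le1$, and with $\ell_m$ in place of $\ell$, the center of a random cell works with probability at least $1/2$. The law of this perturbation depends only on $n$, $m$, $\varepsilon$, $R$ and the norm. By Theorem 6.1, knowing the data does not lead to better exponents in the worst case.

**Remark 5.2** For fixed constraints and a fixed direction of the objective, the calmness modulus is nonincreasing in $k$ and constant below the critical size [6, Section 5]. The worst-case modulus after optimal stabilization behaves in the opposite way. Under (H2), for fixed $n\ge2$ and $R\ge3$ and up to a logarithm, it grows like $\sqrt k/\varepsilon$ on $100\varepsilon\le k\le1$ and stays of order $1/\varepsilon$ for $k\ge1$; see Theorem 6.1(iv) for the Euclidean norm.

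## 6 Optimality of the Estimates

The following bounds hold for every perturbed problem with a unique solution, degenerate or not. They concern $\operatorname{rad}$ and $\operatorname{clm}$, and hence also restrict $(r,\kappa)$-stability.

**Theorem 6.1** *In each case below there is a nominal parameter $\bar p$, satisfying the indicated hypothesis, such that the inequality holds for all $p$ with $\|p-\bar p\|\le\varepsilon$ and $\mathcal S(p)=\{x\}$.*

*(i) For any norm, $n\ge3$ and $\varepsilon\le1/6$, under (H1) with $R=k=1$:*

$$\operatorname{rad}(p)\le\frac{6\varepsilon^2}{n-1}.$$

*(ii) For any norm, $n\ge2$ and $\varepsilon$ below a threshold depending on $n$ and the norm, under (H1) with $R=k=1$:*

$$\operatorname{clm}\mathcal S(p,x)\ge\frac{\sqrt n}{C\varepsilon}.$$

*(iii) For the Euclidean norm, $n\ge3$ and $\varepsilon\le1/100$, under (H2) with $R=2$ and $k=1$:*

$$\operatorname{rad}(p)\le40\,\varepsilon^{3/2}.$$

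*(iv) For the Euclidean norm, $n\ge2$, any $k>0$ and $\varepsilon\le\min\{1,k\}/100$, under (H2) with $R=3$:*

$$\operatorname{clm}\mathcal S(p,x)\ge\frac{\sqrt{\min\{1,k\}}}{18\,\varepsilon}.$$

The next four examples prove the four parts. We write $e_i$ for the coordinate vectors, which have norm one by (2).

**Example 6.1** (A repeated constraint) Let $m=n$, $\bar b=0$, $\bar a_1=-\bar c=e_1$, and $\bar a_t=e_2$ for $t\ge2$. Then (H1) holds at the origin.

If $\mathcal S(p)=\{x\}$, then $A$ is invertible and all constraints are active. Let $\lambda$ be the multiplier and $w_t$ the columns of $A^{-1}$. The first two coordinates of $A'\lambda=-c$ give

$$\lambda_1\le1+\varepsilon(1+\|\lambda\|_1),\qquad\sum_{t\ge2}\lambda_t\le\varepsilon(1+\|\lambda\|_1).$$

Hence $\|\lambda\|_1\le2$, and some $t\ge2$ has $\lambda_t\le3\varepsilon/(n-1)$. For another index $j\ge2$ we have $1=(a_t-a_j)'w_t\le2\varepsilon\|w_t\|$. Proposition 2.3(i), with $y=x-w_t$, gives

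$$\operatorname{rad}(p)\le\lambda_t/\|w_t\|\le6\varepsilon^2/(n-1).$$

**Example 6.2** (A matrix of half rank) Let $d=\lfloor n/2\rfloor$. By Kashin's theorem [13], there is a $d$-dimensional subspace $Y\subset\mathbb R^n$ on which $\|y\|_2\le C_0\|y\|_1/\sqrt n$, with $C_0$ absolute. By the Hahn–Banach theorem, every $v\in\mathbb R^n$ can then be written as

$$v=v^1+v^2,\qquad\|v^1\|_\infty\le C_0\|v\|_2/\sqrt n,\qquad v^2\in Y^\perp.\tag{8}$$

Take an $n\times n$ matrix $\bar A$ with range $Y^\perp$ whose largest row has dual norm one. Let $-\bar c$ be that row and let $\bar b=0$. Then (H1) holds at the origin.

Write $A=\bar A+E$. We claim that some $w^0\in\ker\bar A$ has $\|w^0\|=1$ and $\|Ew^0\|_2\le2\varepsilon$. This is clear if $E$ is not injective on $\ker\bar A$. Otherwise, the orthogonal projector $\Pi$ onto $E(\ker\bar A)$ has trace $d$, so $\Pi_{tt}\ge d/n\ge1/4$ for some $t$. Choose $w\in\ker\bar A$ with $Ew=\Pi e_t$. Then $\|Ew\|_2=\sqrt{\Pi_{tt}}$ and $\varepsilon\|w\|\ge\Pi_{tt}$, so $w^0:=w/\|w\|$ works.

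Apply (8) to $Ew^0$, and write $v^2=\bar Aw^1$ with $\|w^1\|\le K_0\varepsilon$, where $K_0$ depends only on $\bar A$ and the norm. We get

$$\|A(w^0-w^1)\|_\infty=\|v^1-Ew^1\|_\infty\le2C_0\varepsilon/\sqrt n+K_0\varepsilon^2.$$

Since $\|w^0-w^1\|\ge1-K_0\varepsilon$, Proposition 2.3(ii) proves (ii) for small $\varepsilon$.

**Example 6.3** (A cylinder) Write points as $(v,\sigma)\in\mathbb R^{n-1}\times\mathbb R$. Take a finite set $Z$ of unit vectors such that $\max_{z\in Z}z'v\ge(1-\varepsilon)\|v\|$ for all $v$. The nominal problem is

$$\text{minimize }-\sigma\quad\text{subject to}\quad\sigma\le1,\quad-\sigma\le1,\quad z'v\le1\ \ (z\in Z).$$

Let $\|p-\bar p\|\le\varepsilon$. The origin is feasible for $P(p)$, and every feasible $y=(v,\sigma)$ satisfies

$$\max\{|\sigma|,(1-\varepsilon)\|v\|\}\le1+\varepsilon(1+\|y\|).$$

Hence $\|y\|\le3/2$ and $\|v\|\le1+5\varepsilon$. The identity $\lambda'b=-c'x$ gives $\|\lambda\|_1\le2$, so (H2) holds.

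Let $\mathcal S(p)=\{x\}$ with $x=(v^0,\sigma^0)$, and let $a_1'y\le b_1$ be the perturbed form of $\sigma\le1$. This constraint is active at $x$, because $(0,2)$ satisfies all the others and has a smaller objective value. Let $y(v)$ be the point of the hyperplane $a_1'y=b_1$ with first component $v$. If $\|v\|\le1-3\varepsilon$, then $\|y(v)\|\le3/2$, and it follows that $y(v)$ is feasible.

Choose a unit vector $e\perp v^0$ in $\mathbb R^{n-1}$ and put

$$v^\pm:=(1-9\varepsilon)v^0\pm\sqrt\varepsilon\,e.$$

Since $\|v^\pm\|^2\le(1-4\varepsilon)^2+\varepsilon\le(1-3\varepsilon)^2$, both points $y(v^\pm)$ are feasible. The vector $w:=y(v^+)+y(v^-)-2x$ satisfies $a_1'w=0$ and has first component $-18\varepsilon v^0$. Thus $\|w\|\le20\varepsilon$, and

$$c'w=(c+a_1)'w\le2\varepsilon\|w\|\le40\varepsilon^2.$$

By optimality, $c'(y(v^-)-x)\ge0$, so $c'(y(v^+)-x)\le40\varepsilon^2$. Also $\|y(v^+)-x\|\ge\sqrt\varepsilon$. Proposition 2.3(i) proves (iii).

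**Example 6.4** (A flat paraboloid) Put $\theta:=\varepsilon/\min\{1,k\}\le1/100$ and $\gamma:=20\theta$. Let $Z$ be a finite $\sqrt\varepsilon$-net in the unit ball of $\mathbb R^{n-1}$ that contains the origin. For $x=(v,\sigma)$ and $z\in Z$, define the affine function

$$\varphi_z(x):=2\gamma z'v-\sigma-\gamma\|z\|^2=(\gamma\|v\|^2-\sigma)-\gamma\|z-v\|^2.$$

The nominal problem minimizes $k\sigma$ subject to $\frac12\varphi_z(x)\le0$ for $z\in Z$.

Perturb the constraints by at most $\varepsilon$ and the objective by at most $\varepsilon\max\{1,k\}=k\theta$. The point $y=(0,5\varepsilon)$ is feasible. Every feasible $x$ with $c'x\le c'y$ satisfies

$$\sigma\le6\theta+\theta\|x\|,\qquad\varphi_z(x)\le2\varepsilon(1+\|x\|)\quad(z\in Z).$$

Taking $z=0$ gives $|\sigma|\le0.06+0.02\|x\|$. If $v\neq0$, taking $z$ within distance $\sqrt\varepsilon$ of $v/\|v\|$ gives $1.8\|v\|\le1.4+0.15\|x\|$. Hence $\|x\|\le1$. The perturbed problem is therefore solvable, with all solutions in the unit ball. When the matrix is unperturbed, the last coordinate of $A'\lambda=-c$ gives $\|\lambda\|_1\le2k(1+\theta)$. So (H2) holds.

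Now let $\mathcal S(p)=\{x\}$. An active constraint $z$ has $\varphi_z(x)\ge-4\varepsilon$, while a point $z^0\in Z$ nearest to $v$ has $\varphi_{z^0}(x)\le4\varepsilon$. Subtracting gives $\gamma\|z-v\|^2\le9\varepsilon$.

Take a unit vector $e\in\mathbb R^{n-1}$ and put $w:=(e,2\gamma v'e)$. Then $\|w\|\ge1$ and $\bar a_z'w=\gamma(z-v)'e$. For every active $z$,

$$|a_z'w|/\|w\|\le3\sqrt{\gamma\varepsilon}+\varepsilon\le4\sqrt{\gamma\varepsilon}\le\frac{18\,\varepsilon}{\sqrt{\min\{1,k\}}}.$$

Proposition 2.3(ii) proves (iv), and completes the proof of Theorem 6.1. □

## 7 Conclusions

Consider normalized linear programs with bounded primal-dual solutions, in a fixed dimension $n\ge3$. A perturbation of size $\varepsilon$ secures a stability radius of order $\varepsilon^2$ under (H1), and of order $\varepsilon^{3/2}$, up to a logarithm, under (H2). It secures at the same time a Lipschitz constant of order $1/\varepsilon$ in the first case, and $\sqrt{\min\{1,k\}}/\varepsilon$, up to a logarithm, in the second. The bounds are uniform in the number of constraints, and Theorem 6.1 shows that their exponents are sharp.

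In terms of precision, suppose that the data may be altered from the $d$-th digit on. Then about $2d$ digits under (H1), or $3d/2$ digits under (H2), of suitably altered data determine the optimal basis. In the worst case these factors cannot be lowered.

Several questions remain open. Under (H2), we do not know whether the logarithm is necessary, or which powers of $n$ are correct. Under (H1), the dimensional factor in the best modulus lies between $\sqrt n$ and $n$ for every norm, and we have identified it only in the Euclidean case. We have not determined the optimal dependence on $R$, or the exponents that hold without any bound on the primal and dual solutions.

## References

1. Alberti, G., Ambrosio, L.: A geometrical approach to monotone functions in $\mathbb R^n$. Math. Z. **230**, 259–316 (1999)
2. Bach, E., Black, A.E., Huiberts, S., Kafer, S.: Beyond smoothed analysis: analyzing the simplex method by the book. Preprint (2025)
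3. Bach, E., Huiberts, S.: Optimal smoothed analysis of the simplex method. arXiv:2504.04197 (2025)
4. Banks, J., Kulkarni, A., Mukherjee, S., Srivastava, N.: Gaussian regularization of the pseudospectrum and Davies' conjecture. Comm. Pure Appl. Math. **74**, 2114–2131 (2021)
5. Cánovas, M.J., Hantoute, A., Parra, J., Toledo, F.J.: Calmness modulus of fully perturbed linear programs. Math. Program. **158**, 267–290 (2016)
6. Cánovas, M.J., Henrion, R., Parra, J., Toledo, F.J.: Critical objective size and calmness modulus in linear programming. Set-Valued Var. Anal. **24**, 565–579 (2016)
7. Charnes, A.: Optimality and degeneracy in linear programming. Econometrica **20**, 160–170 (1952)
8. Cheung, D., Cucker, F.: Solving linear programs with finite precision: I. Condition numbers and random programs. Math. Program. **99**, 175–196 (2004)
9. Davies, E.B.: Approximate diagonalization. SIAM J. Matrix Anal. Appl. **29**, 1051–1064 (2007)
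10. Dontchev, A.L., Rockafellar, R.T.: Implicit Functions and Solution Mappings. Springer, New York (2009)
11. Dunagan, J., Spielman, D.A., Teng, S.-H.: Smoothed analysis of condition numbers and complexity implications for linear programming. Math. Program. **126**, 315–350 (2011)
12. Friedlander, M.P.: Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584 (2026)
13. Kashin, B.S.: Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR Ser. Mat. **41**, 334–351 (1977)
14. Robinson, S.M.: A characterization of stability in linear programming. Oper. Res. **25**, 435–447 (1977)
15. Spielman, D.A., Teng, S.-H.: Smoothed analysis of termination of linear programming algorithms. Math. Program. **97**, 375–404 (2003)
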